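# Class junctions trap minimum norm uncertainty sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the long-run behavior of minimum norm uncertainty sampling is decided by how many classes meet at a point. In the continuum model of Miller and Calder, with a fixed and sufficiently large decay parameter $\tau$, the queries converge to the set where the largest number of classes meet, and they fill that set. If classes meet only in pairs, this set is the whole class boundary, and suitable parameters give the minimax active learning rate $n^{-1/(d-1)}$. A single triple point changes the answer. For topological reasons, no adaptive schedule of parameters that explores first can then improve on the passive rate $n^{-1/d}$, and every such schedule with bounded $\tau$ is inconsistent. A modified acquisition function, which equals the norm when there are two classes, recovers the minimax rate for any number of classes.

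**Key words.** active learning, uncertainty sampling, properly weighted Laplacian, triple junctions, comparison principle

**MSC codes.** 35J70, 35B51, 68T05, 68Q32

## 1. Introduction

When labels are expensive, an active learner tries to spend them where they matter most. It must first find the regions occupied by the classes (*exploration*) and then locate the boundaries between them (*exploitation*). The second stage is where adaptivity improves the rate. In dimension $d$, evenly spread labels determine a Lipschitz boundary to accuracy $n^{-1/d}$, while $n$ adaptively placed labels can achieve $n^{-1/(d-1)}$.

Miller and Calder [10] proposed one rule for both stages. They propagate labels with a reweighted Laplacian and a decay term of strength $\tau$, obtain class scores $u(x)\in\mathbb R^C$, and query a minimizer of
$$\mathcal A(x)=\|u(x)\|_2 .$$
Using a continuum model, they proved that this rule explores when $\tau$ is large. To make it exploit, they decrease $\tau$ to zero. This helped in their two-class toy problems, but not on their image datasets, which have three or more classes. They left the reason open.

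In this work we ask where the queries go once exploration is over. The answer is that they go to the *junctions*, the points where the most classes meet. This gives the following sharp orders for the worst-case error after $n$ queries, under the best tuning.

| Acquisition function | Classes meet only in pairs | Three or more classes meet somewhere |
|---|---|---|
| Minimum norm | $n^{-1/(d-1)}$ | $n^{-1/d}$ |
| Margin-corrected norm (Section 3.4) | $n^{-1/(d-1)}$ | $n^{-1/(d-1)}$ |

Like the theory in [10, Section 4], our results concern the continuum equation with a weight given by the distance to the labels. We work on the torus with noiseless labels. We make no claim about finite graphs or about the Poisson weight used in the experiments of [10].

### 1.1. Previous work

Calder and Slepčev [3] introduced the properly weighted Laplacian and proved regularity near a fixed set of labels. In dimensions $d\ge2$, the guarantees of [10] concern the exploration of classes separated by a positive distance. The decay of $\tau$ has since been used in applications [2] and replaced by a curvature-based switch [6]. Our lower bound allows any adaptive switching rule, provided it waits for exploration to finish.

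Exploitation has been analyzed for other learners. Miller and Murray [11] give an asymptotic analysis for Dirichlet active learning. Karzand and Nowak [7] prove that an interpolating learner performs bisection in one dimension. Raj and Bach [12] prove convergence of uncertainty sampling for linear models. The rate $n^{-1/(d-1)}$ itself is classical [9, 4], and the $S^2$ algorithm attains it up to a logarithm, even with label noise, by bisecting paths in a graph [5]. We know of no earlier convergence rate or inconsistency theorem for minimum norm sampling.

It is well known that entropy and least confidence scores prefer the center of the probability simplex, while the margin treats all ties alike [13]. In experiments on phase diagrams with label propagation, entropy was the least effective of these three [14]. What we add is that a tie among three classes can be forced to exist forever, however many labels are spent on it, and that no tuning of $\tau$ compensates.

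Two of our tools are borrowed. The fixed point step is the classical argument behind the Knaster–Kuratowski–Mazurkiewicz lemma [8]. Our barriers develop those of [3, 10], using the distance to the whole labeled set, as in Hardy inequalities on arbitrary domains [1]. The resulting estimates are uniform in the labels and in both parameters.

### 1.2. Overview of paper

Section 2 describes the model. Section 3 explains the mechanism in the plane and states the main results. The proofs are in the Supplemental Material, Sections 5 and 6.

### 1.3. Notation

Let $\mathbb T=\mathbb R^d/\mathbb Z^d$ with $d\ge2$. We write $B_r(x)$ for an open ball, $A+B_r$ for the $r$-neighborhood of $A$, and $|A|$ for Lebesgue measure or, for finite sets, cardinality. Balls of radius at most $1/4$ are identified with Euclidean balls.

The constants $K,c>0$ may change from line to line. They depend only on $d$ and on the quantities $C,\rho,\alpha_0,\Lambda$ introduced below. They never depend on the labeled set, on $\tau$, or on $\alpha$.

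## 2. Model setup and acquisition function

Fix a positive Lipschitz density $\rho$ on $\mathbb T$, a number of classes $C\geq 2$, and $\alpha_0>d-2$. For a finite nonempty labeled set $L$ and an exponent $\alpha\ge\alpha_0$, put
$$\delta=\operatorname{dist}(\cdot,L),\qquad \gamma=1+\delta^{-\alpha},\qquad \Delta_\gamma v=\rho^{-1}\operatorname{div}(\gamma\rho^2\nabla v).$$
For $\tau\ge0$, the scores $u=(u_1,\dots,u_C)$ solve
$$\tau u_i-\Delta_\gamma u_i=0\ \text{ in }\mathbb T\setminus L,\qquad u_i(z)=\begin{cases}1,& z\in L\text{ has label }i,\\0,& z\in L\text{ has another label.}\end{cases}\tag{2.1}$$

Solutions are weak solutions in $C(\mathbb T)\cap H^1_{\rm loc}(\mathbb T\setminus L)$. They are constructed as in [3, Theorem 2.10], by removing small balls around the labels and using the barriers $|x-z|^b$ with $0<b<\alpha+2-d$. The comparison principle gives uniqueness, $u_i\ge0$, and
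$$S:=u_1+\dots+u_C\le1 .$$
The classifier predicts a class with the largest score.

### 2.1. Decay length

We use the abbreviations
$$\theta=\alpha+2,\qquad \beta=\alpha+2-d,\qquad \ell=\tau^{-1/\theta},\qquad \bar\ell=\min\{\ell,1\},\qquad H=\max_{\mathbb T}\delta .$$
Note that $\theta>2$ and $\beta\ge\beta_0:=\alpha_0+2-d>0$. The *decay length* $\ell\in(0,\infty]$ is the distance from the labels at which $S$ becomes small. The number $H$ is the covering radius of $L$.

### 2.2. Regular partitions and their junctions

For a nonempty $I\subset\{1,\dots,C\}$ with $|I|\le d+1$, consider the $d$-dimensional Euclidean space
$$E_I=\Big\{t\in\mathbb R^I:\sum_i t_i=0\Big\}\times\mathbb R^{d+1-|I|}.$$
Its model classes are $Q_i=\{(t,z):t_i=\max_jt_j\}$ for $i\in I$, and $Q_i=\varnothing$ for $i\notin I$.

**Definition 2.1.** Let $\Lambda\ge4$. Closed sets $\Omega_1,\dots,\Omega_C\subset\mathbb T$ form a *$\Lambda$-regular partition* if for every $x\in\mathbb T$ there are a set $I$ and a $\Lambda$-bi-Lipschitz bijection $\Psi:\mathbb R^d\to E_I$ such that $\Omega_i$ and $\Psi^{-1}(Q_i)$ agree in $B_{1/\Lambda}(x)$ for all $i$. We call $\Psi$ a *chart at $x$*.

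For example, let $\Omega_i=\{f_i=\max_jf_j\}$ for $C^1$ functions $f_i$. If the gradients of the maximal $f_i$ are affinely independent at every point, then the partition is regular, by the inverse function theorem and compactness. This holds for generic smooth $f_i$.

Let $J_k$ be the set of points lying in at least $k$ classes. The *multiplicity* $m$ is the largest $k$ with $J_k\neq\varnothing$, and we assume $m\ge2$. We write
$$\Gamma=J_2,\qquad J=J_m,\qquad p=d+1-m .$$
Thus $\Gamma$ is the class boundary, and the *junction set* $J$ has dimension $p$. They coincide exactly when $m=2$.

From now on the true classes form a $\Lambda$-regular partition, and the label of a point is the smallest index of a class containing it.

### 2.3. Minimum norm sampling

Start from a finite nonempty set $L_0$. In round $n=0,1,\dots$, choose $\alpha_n\ge\alpha_0$ and $\tau_n\ge0$, solve (2.1) with $L=L_n$, and set
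$$x_n\in\operatorname*{argmin}_{\mathbb T}\mathcal A,\qquad L_{n+1}=L_n\cup\{x_n\}.$$
Ties are broken arbitrarily, and the parameters may depend on everything observed so far. The *best round* among the first $n$ is one in which $\min\mathcal A$ is largest. The learner can identify it without further labels.

A schedule of parameters is *admissible* if
$$\min\{\ell_n,H_n\}\le h_0\quad\text{for all }n,\tag{2.2}$$
where $h_0\in(0,1]$ is a constant fixed in Lemma 5.4. In words, $\tau$ is kept large until the domain has been explored at the fixed resolution $h_0$. After that there is no restriction. If $H_0\le h_0$, every schedule is admissible.

## 3. Continuum analysis of exploitation

### 3.1. Illustrative example in the plane

We begin with an informal picture. Let three classes meet at a point of the plane, and take $\tau=0$, so that $u(x)$ lies in the probability triangle. Where only two classes have influence, $\mathcal A$ is essentially at least $1/\sqrt2$.

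Now follow a circle around the triple point. Once the labels are moderately dense, $u$ travels close to the three edges of the triangle in turn, so it winds around the center. Hence $u=(\frac13,\frac13,\frac13)$ somewhere inside the circle, and there $\mathcal A=1/\sqrt3$. Labeling that point moves the tie but cannot remove it, so the rest of the boundary is never queried again.

A positive $\tau$ can make a point on a two-class boundary competitive, but only by reducing $S$ there by a fixed fraction. This requires $\ell$ to be at most comparable to the local spacing of the labels. Any much larger unlabeled region then has a far smaller norm and is queried first, even if it contains no boundary.

### 3.2. Limit set of the queries

Our first result describes the process with constant parameters.

**Theorem 3.1.** *Fix $\alpha\ge\alpha_0$ and $\tau$ with $\ell\le h_0$. Then $\operatorname{dist}(x_n,J)\to0$. For $n\ge K\ell^{-d}$,*
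$$\max_{x\in J}\operatorname{dist}(x,L_n)\le R_n:=\begin{cases}K\ell\,(\ell n^{1/p})^{-\beta/\theta},&p\ge1,\\ K\ell\,e^{-cn},&p=0.\end{cases}$$
*In particular, the closure of $L_\infty=\bigcup_nL_n$ is exactly $L_\infty\cup J$.*

*For the same $n$, the classifier of the best round errs only within distance $K\ell$ of $\Gamma$. If $m=2$, it errs only within distance $R_n$ of $\Gamma$.*

**Remark 3.2.** When $m=2$, exploitation therefore needs no decay of $\tau$. In fact it is the positivity of $\tau$ that spreads the queries along $\Gamma$. If $C=2$ and $\tau=0$, every point with $u_1=u_2$ minimizes $\mathcal A$. A segment joining two oppositely labeled points always contains such a point, so a valid run may stay on that segment forever.

### 3.3. Bounds for arbitrary schedules

The next result makes the second half of Section 3.1 precise. Away from $J$, every query is, up to a constant factor, as far from the existing labels as any point can be.

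**Theorem 3.3.** *For every admissible schedule and every $n$,*
$$\operatorname{dist}(x_n,L_n)\ge c\min\{H_n,\operatorname{dist}(x_n,J)\}.\tag{3.1}$$
*If $\sup_n\tau_n<\infty$, then $\operatorname{dist}(x_n,J)\to0$. Both statements remain true if the queries satisfy only $\mathcal A(x_n)\le(1+\frac1{2m})\min\mathcal A$.*

We now translate this into error rates. Suppose that a $\Lambda_0$-regular partition of multiplicity $m$ exists, and let $\Lambda\ge2\Lambda_0^3$. Let $\mathcal P_m$ be the family of all $\Lambda$-regular partitions of multiplicity $m$.

A *strategy* is a deterministic rule that, knowing the budget $n$ and the labels seen so far, selects admissible parameters and breaks ties. After $n$ queries it may output any classifier at all. Its error is the measure of the set of points assigned to a class that does not contain them. Let $\mathcal E_n$ be the infimum over strategies of the worst-case error on $\mathcal P_m$.

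**Theorem 3.4.** *Fix $L_0$. For all sufficiently large $n$:*

1. *If $m=2$, then $c\,n^{-1/(d-1)}\le\mathcal E_n\le Kn^{-1/(d-1)}$.*
2. *If $m\ge3$, then $c\,n^{-1/d}\le\mathcal E_n\le Kn^{-1/d}$.*

*Both upper bounds are attained by the classifier of the best round, with the constant parameters*
$$\ell=K_0n^{-1/d},\qquad\alpha=\max\{\alpha_0,\log n\},\tag{3.2}$$
*where $K_0$ is a large constant. The lower bound $cn^{-1/(d-1)}$ holds for every deterministic active learner and every $m\geq2$.*

*Finally, if $m\ge3$, then for every deterministic admissible rule with bounded $\tau_n$ there are two partitions in $\mathcal P_m$ that differ on a set of positive measure and produce the same infinite sequence of queries and labels.*

**Remark 3.5.** For $m=2$, fixed $\alpha$, and $\ell=K_0n^{-1/d}$, the proof gives the error bound
$$Kn^{-\frac{\alpha+1}{(\alpha+2)(d-1)}}.\tag{3.3}$$
This exponent exceeds $1/d$ for every $\alpha>d-2$. So the method beats the passive rate throughout the range where (2.1) is well posed. We do not claim that (3.3) is sharp for fixed $\alpha$.

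### 3.4. Margin-corrected norm

Let $M(x)$ be the difference between the two largest entries of $u(x)$, and define
$$\widetilde{\mathcal A}=\sqrt{\tfrac12(S^2+M^2)} .$$
For $C=2$ this is exactly $\|u\|_2$. For larger $C$ it has no preference for multiple ties over simple ones.

**Theorem 3.6.** *Use $\widetilde{\mathcal A}$ in place of $\mathcal A$, with constant parameters $\alpha\ge\alpha_0$ and $\ell=K_0n^{-1/d}$. For every $m\ge2$ and all large $n$, the classifier of the best round errs only within distance (3.3) of $\Gamma$. With the parameters (3.2), its error is at most $Kn^{-1/(d-1)}$.*

## 4. Conclusion

In the continuum model, minimum norm sampling resolves the set where the most classes meet. When that set is the class boundary, the method can be tuned to be minimax optimal. Otherwise the boundary away from the junctions is sampled no more finely than by a uniform design, and decreasing $\tau$ to zero eventually stops its refinement altogether. Correcting the norm by the margin removes the obstruction.

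The dichotomy is consistent with the contrast between the two-class and multiclass experiments in [10], though we have not shown that it causes that contrast. Extensions to Poisson weights, finite graphs and noisy labels remain open.

---

# Supplemental Material

## 5. Proofs from continuum analysis

We first prove estimates for (2.1), then some geometric facts, and then combine them. Throughout, $D_i=\operatorname{dist}(\cdot,\Omega_i)$. An empty class has $D_i=\infty$ and $u_i=0$.

### 5.1. Comparison lemmas

We use the comparison principle in the following form. Let $U\subset\mathbb T\setminus L$ be open, and let $v\in C(U)\cap H^1_{\rm loc}(U)$ satisfy $\tau v-\Delta_\gamma v\le0$ weakly, with $\limsup v\le0$ at $\partial U$. Then $v\le0$ in $U$. This follows by testing with the compactly supported function $(v-s)_+$ for $s>0$.

Locally, $\delta(y)^2-|y|^2$ is a minimum of affine functions and hence concave. So on $\mathbb T\setminus L$ we have
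$$|\nabla\delta|=1,\qquad\Delta\delta\le\frac{d-1}{\delta},\qquad\nabla\log\gamma=-\frac{\alpha\nabla\delta}{\delta(1+\delta^\alpha)},\tag{5.1}$$
where the identities hold almost everywhere and the inequality holds in distributions.

Suppose that $q$ is locally Lipschitz, $\Delta q\le b$ with $b$ locally bounded, and $F\in C^2$ is nondecreasing. Testing $\Delta q\le b$ against $\gamma\rho^2F'(q)$ times a nonnegative test function gives
$$\Delta_\gamma F(q)\le\rho\gamma\Big[F''(q)|\nabla q|^2+F'(q)\big(b+\nabla\log(\gamma\rho^2)\cdot\nabla q\big)\Big].\tag{5.2}$$

**Lemma 5.1** (Uniform barrier). *Let $x\in\mathbb T$ and $0<R\le1/4$. Suppose that $v\in C(\mathbb T)\cap H^1_{\rm loc}(\mathbb T\setminus L)$ satisfies $v\le1$, $-\Delta_\gamma v\le R^{-\theta}$ in $\mathbb T\setminus L$, and $v=0$ on $L\cap\overline{B_R(x)}$. Then $v(x)\le(K\delta(x)/R)^\beta$.*

*Proof.* On $B_R(x)$ let
$$\zeta(y)=\frac{R^2-|y-x|^2}{R},\qquad q=\frac\delta\zeta,\qquad U=\{0<q<\kappa\},$$
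where $\kappa\le1/4$ will be chosen. We have $\zeta\le R$, $|\nabla\zeta|\le2$ and $\Delta\zeta=-2d/R$. On $U$ we have $\delta\le q$ and $\zeta\nabla q=\nabla\delta-q\nabla\zeta$, so $\zeta|\nabla q|\in[1-2q,1+2q]$.

By (5.1) and the product rule, $\Delta q\le b$ with $\zeta^2b=(d-1)/q+K$. Also
$$\zeta^2\,\nabla\log\gamma\cdot\nabla q=-\frac\alpha q\cdot\frac{1-q\nabla\delta\cdot\nabla\zeta}{1+\delta^\alpha}\le-\frac\alpha q\,(1-2q-q^\alpha),$$
and $\zeta^2|\nabla\log\rho^2\cdot\nabla q|\le K$.

Put $\sigma=\frac12\min\{1,\alpha_0\}$. Since $d-1-\alpha=1-\beta$ and $1+\alpha\le K\beta$, these bounds give
$$b+\nabla\log(\gamma\rho^2)\cdot\nabla q\le|\nabla q|^2\,\frac{1-\beta+K_1\beta q^{2\sigma}}{q}\quad\text{on }U,$$
with $K_1$ independent of $\kappa$. Choose $\kappa$ so that $K_1\kappa^\sigma\le\sigma/2$, and define
$$F(q)=\int_0^q\beta s^{\beta-1}e^{-\beta s^\sigma}\,ds.$$
Then $e^{-\beta}q^\beta\le F(q)\le q^\beta$ for $q\le 1$, and $F''/F'=(\beta-1-\beta\sigma q^\sigma)/q$.

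Using (5.2), $\gamma\ge(q\zeta)^{-\alpha}$ and $|\nabla q|\ge1/(2\zeta)$, we find
$$-\Delta_\gamma F(q)\ge\rho\gamma|\nabla q|^2\,\frac{\beta\sigma}2\,q^{\sigma-1}F'(q)\ge c\beta^2e^{-\beta}\zeta^{-\theta}q^{\sigma-d}\ge c\beta^2e^{-\beta}R^{-\theta}.$$
Because $\beta\ge\beta_0$, there is a constant $K\ge e/\kappa$ such that $V=K^\beta F(q)$ satisfies $-\Delta_\gamma V\ge R^{-\theta}$ in $U$, and $V\ge1$ where $q=\kappa$.

Every other point of $\partial U$, including any on $\partial B_R(x)$, has $\delta=0$. There $v$ tends to $0$, while $V\ge0$. Hence $v\le V$ in $U$. As $q(x)=\delta(x)/R$, this proves the claim when $x\in U$. If $q(x)=0$ or $q(x)\ge\kappa$, the claim is trivial. ∎

**Lemma 5.2** (Score estimates). *For all $x\in\mathbb T$ and all $j$ with $D_j(x)>0$,*
$$u_j(x)\le\Big(\frac{K\delta(x)}{D_j(x)}\Big)^\beta,\qquad1-S(x)\le\Big(\frac{K\delta(x)}{\bar\ell}\Big)^\beta,\tag{5.3}$$
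$$S(x)\le\frac1{\cosh\big((\delta(x)/K\ell)^{\theta/2}\big)}.\tag{5.4}$$
*If $\ell\le1$, then also*
$$S(x)\ge\exp\Big(-\big(K\max\{1,\delta(x)/\ell\}\big)^{\theta/2}\Big).\tag{5.5}$$

*Proof.* The proof has three steps.

1\. For (5.3), apply Lemma 5.1 to $u_j$ with $R=D_j(x)/(2\sqrt d)$, and to $1-S$ with $R=\bar\ell/4$. The hypotheses hold because $-\Delta_\gamma u_j\le0$ and $-\Delta_\gamma(1-S)=\tau S\le\ell^{-\theta}$.

2\. For (5.4), we may assume $\delta(x)>0$. Let $r=\delta(x)/(2\sqrt d)\le1/4$. On $B_r(x)$ we have $\delta\ge r$, so $\gamma\le2r^{-\alpha}$ and $|\nabla\log\gamma|\le\alpha/r$.

The function $V(y)=\cosh(a|y-x|)/\cosh(ar)$ satisfies $\Delta V\le da^2V$ and $|\nabla V|\le a^2rV$ on this ball. Therefore $\Delta_\gamma V\le K_2\theta r^{-\alpha}a^2V$. Choose $a$ so that the right side equals $\tau V$. Comparison gives $S(x)\le1/\cosh(ar)$, and
$$(ar)^2=\frac{(r/\ell)^\theta}{K_2\theta}\ge\Big(\frac{\delta(x)}{K\ell}\Big)^\theta.$$

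3\. For (5.5), note from (5.3) that $S\ge1/2$ wherever $\delta\le s:=c\ell$. So assume $\delta(x)>s$, and let $r=\max\{\ell,\delta(x)\}$. On $U=\{s<\delta<2r\}$ we have $\gamma\ge(2r)^{-\alpha}$. Since $\nabla\gamma\cdot\nabla\delta\le0$, applying (5.2) to $-e^{-a\delta}$ gives
$$\Delta_\gamma e^{-a\delta}\ge\rho\gamma\,(a^2-Ka/\ell)\,e^{-a\delta}\ge\tau e^{-a\delta}\quad\text{in }U,$$
provided $a=K_3\big(\ell^{-1}+\sqrt{\tau(2r)^\alpha}\big)$ with $K_3\geq1$ large.

Thus $\frac12(e^{-a\delta}-e^{-2ar})$ is a subsolution that lies below $S$ on $\partial U$. As $ar\ge1$, we obtain $S(x)\ge\frac14e^{-ar}$. Finally, $ar+\log4\le(Kr/\ell)^{\theta/2}$. ∎

### 5.2. Geometry of regular partitions

Set
$$r_0=\frac1{8\Lambda^2(d+1)},\qquad a_0=\frac{r_0}{2\Lambda},\qquad c_1=\frac{a_0}{2\Lambda(d+1)}.$$
We call class $j$ *far* from $y$ if $D_j(y)\ge c_1$.

**Lemma 5.3.**

(a) *If $k$ classes satisfy $D_i(x)\le r\le r_0$, then $J_k\ne\varnothing$ and $\operatorname{dist}(x,J_k)\le Kr$. In particular $k\le m$.*

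(b) *We have $|J_k+B_r|\le Kr^{k-1}$ for all $r>0$.*

(c) *Let $x\in J$, let $I_x$ be the set of classes containing $x$, and let $\Sigma$ be the probability simplex on $I_x$. There is a continuous $\psi:\Sigma\to\mathbb T$ such that*
$$|\psi(\lambda)-x|\le K\max_{i\in I_x}D_i(\psi(\lambda)),$$
*and class $j$ is far from $\psi(\lambda)$ whenever $j\notin I_x$ or $\lambda_j=0$.*

(d) *Let $x\in\Omega_i\setminus\Gamma$. There is a path starting at $x$ along which $D_j\ge c\operatorname{dist}(x,\Gamma)$ for all $j\ne i$, and at whose endpoint all classes $j\ne i$ are far.*

(e) *There is a point $x_\circ\in\Gamma$ from which all but two classes are far.*

*Proof.* Take a chart $\Psi$ at $x$ with index set $I$. For $i\in I$, let $g_i(y)$ be the gap $\max_jt_j-t_i$ at $\Psi(y)$. It is $2\Lambda$-Lipschitz and vanishes on the part of $\Omega_i$ in the chart ball. So for $y\in B_{1/(2\Lambda)}(x)$,
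$$D_i(y)\ge\frac{\min\{g_i(y),1\}}{2\Lambda}\quad(i\in I),\qquad D_i(y)\ge\frac1{2\Lambda}\quad(i\notin I).\tag{5.6}$$
Below, $\Psi(x)=(t,z)$.

(a) By (5.6), the $k$ classes belong to $I$ and have $g_i(x)\le2\Lambda r$. Raise these $k$ coordinates of $t$ to the maximum and subtract the mean. The preimage of the new point is within $2\Lambda^2\sqrt k\,r<1/\Lambda$ of $x$, and it lies in $J_k$.

(b) A chart maps the part of $J_k$ in its ball into boundedly many subspaces of codimension $k-1$. Covering $\mathbb T$ by boundedly many balls of radius $1/(2\Lambda)$ proves the bound for $r\le r_0$. For larger $r$ it is trivial.

(c) Let
$$\psi(\lambda)=\Psi^{-1}\big(t+a_0(\lambda-\tfrac1m\mathbf 1_{I_x}),z\big).$$
Then $|\psi(\lambda)-x|\le r_0/2$. By (a), classes outside $I_x$ have $D_j(x)>r_0$, so they are far from $\psi(\lambda)$. For $i\in I_x$, (5.6) gives
$$D_i(\psi(\lambda))\ge\frac{a_0(\max\lambda-\lambda_i)}{2\Lambda}.$$
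This is at least $c_1$ if $\lambda_i=0$. It also gives the distance bound, since $|\psi(\lambda)-x|\le\Lambda a_0\sqrt m\,(\max\lambda-\min\lambda)$.

(d) For $j\in I\setminus\{i\}$ we have $g_j(x)\ge c\operatorname{dist}(x,\Gamma)$. Indeed, either $g_j(x)\ge\Lambda^{-2}$, or raising $t_j$ as in (a) produces a point of $\Gamma$ within $\Lambda g_j(x)$ of $x$. Along the path
$$\Psi^{-1}\big(t+s(e_i-\mathbf 1_I/|I|),z\big),\qquad 0\le s\le a_0,$$
each such gap equals $g_j(x)+s$. Now use (5.6).

(e) In (c), take $x_\circ=\psi(\frac12e_i+\frac12e_j)$ for distinct $i,j\in I_x$. The coordinates $i$ and $j$ are still maximal there, so $x_\circ\in\Omega_i\cap\Omega_j$. ∎

### 5.3. Bounds on the acquisition function

We call $x$ *misclassified* if $x\notin\Omega_j$ for some $j$ maximizing $u_j(x)$. The next lemma contains the topological step.

**Lemma 5.4** (Forced ties). *There is a constant $h_0\in(0,1]$ with the following property. Suppose that $\min\{\ell,H\}\le h_0$ and $S\ge1/(2\sqrt C)$ on $\mathbb T$. Then every misclassified point is within $K\ell$ of $\Gamma$, and the following hold.*

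(a) *For each $x\in J$ there is a point $y$ with $\delta(y)\ge c\,\delta(x)$ at which the $m$ largest scores agree and $\mathcal A(y)\le S(y)/\sqrt m$.*

(b) *For each misclassified $x\notin\Gamma$ there is a point $y$ with $\delta(y)\ge c\operatorname{dist}(x,\Gamma)$ at which the two largest scores agree. If $m=2$, then $\mathcal A(y)\le S(y)/\sqrt2$.*

*Proof.* By (5.4), $H\le K\ell$, and hence $H\le Kh_0$. The largest score is everywhere at least $\eta:=1/(2C^{3/2})$. So (5.3) shows that
$$D_j(y)\le K\delta(y)\quad\text{whenever $u_j(y)$ is a largest score at $y$.}\tag{5.7}$$
Since $\operatorname{dist}(x,\Gamma)\le D_j(x)$ for $x\notin\Omega_j$, the first claim follows.

Using (5.3) and $\beta\ge\beta_0$, fix $h_0$ so small that $u_j(y)\le\eta/C^2$ whenever class $j$ is far from $y$. In particular, a far class never has the largest score.

Suppose that $k$ classes share the largest score at $y$ and all others are far. Let $s\ge k\eta$ be the sum of these $k$ scores, and let $s'\le\eta$ be the sum of the rest. Then
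$$\mathcal A(y)^2\le\frac{s^2}k+s'^2\le\frac{(s+s')^2}k=\frac{S(y)^2}k.\tag{5.8}$$

(a) Take $\psi$ from Lemma 5.3(c). On its image the largest score belongs to a class in $I_x$. Therefore
$$\pi_i(\lambda)=\frac{u_i(\psi(\lambda))}{\sum_{j\in I_x}u_j(\psi(\lambda))}$$
defines a continuous map $\pi:\Sigma\to\Sigma$. If $\lambda_i=0$, then $\pi_i(\lambda)\le C^{-2}<1/m$.

Put $w_i=(\frac1m-\pi_i)_+$ and $W=\sum_iw_i$. By Brouwer's theorem, the map $\lambda\mapsto(\lambda+w(\lambda))/(1+W(\lambda))$ has a fixed point, and there $\lambda_iW=w_i$ for all $i$. Choose $i$ with $\pi_i\ge1/m$. Then $w_i=0$ and $\lambda_i>0$, so $W=0$. Hence every $\pi_j$ equals $1/m$.

At $y=\psi(\lambda)$, all classes of $I_x$ thus share the largest score, and (5.8) applies with $k=m$. By (5.7) and Lemma 5.3(c), $|y-x|\le K\delta(y)$. Therefore $\delta(x)\le\delta(y)+|y-x|\le K\delta(y)$.

(b) Let $x\in\Omega_i$, and follow the path of Lemma 5.3(d). The function $u_i-\max_{j\ne i}u_j$ is nonpositive at the start and positive at the end, so it vanishes at some point $y$. There $u_i$ and some $u_j$ with $j\ne i$ are both largest. By (5.7),
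$$c\operatorname{dist}(x,\Gamma)\le D_j(y)\le K\delta(y).$$
Neither $i$ nor $j$ is far from $y$. If $m=2$, all other classes are far by Lemma 5.3(a), and (5.8) applies with $k=2$. ∎

**Corollary 5.5.** *Suppose that $\min\{\ell,H\}\le h_0$, and put $\varepsilon=1-\sqrt m\,\min\mathcal A$. Then $\varepsilon\ge0$. If $\varepsilon\le1/2$ and $\ell<\infty$, then*
$$\max_J\delta\le K\ell\,\varepsilon^{1/\theta}.$$
*In that case misclassified points are within $K\ell$ of $\Gamma$, and within $K\ell\varepsilon^{1/\theta}$ of $\Gamma$ if $m=2$.*

*Proof.* We may assume $\varepsilon\le1/2$. Then $S\ge\mathcal A\ge1/(2\sqrt C)$, so Lemma 5.4 applies. For $x\in J$, part (a) and (5.4) give
$$1-\varepsilon\le\frac1{\cosh\big((\delta(x)/K\ell)^{\theta/2}\big)}.$$
Hence $\varepsilon\ge0$. Since $\cosh s\ge1+s^2/2$, we also get $(\delta(x)/K\ell)^\theta\le4\varepsilon$. For $m=2$, part (b) gives the same bound with $\operatorname{dist}(x,\Gamma)$ in place of $\delta(x)$ at each misclassified point. ∎

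We next show that small values of $\mathcal A$ can occur only in certain places.

**Lemma 5.6.**

(a) *If $\mathcal A(x)\le(1+\frac1{2m})/\sqrt m$, then $\delta(x)\ge c\min\{\bar\ell,\operatorname{dist}(x,J)\}$.*

(b) *If $\mathcal A(x)\le(1-\varepsilon)/\sqrt m$ with $\varepsilon\ge0$, then $\delta(x)\ge c\,\bar\ell\,\varepsilon^{1/\beta}$.*

*Proof.* For $r>0$ let $I=\{i:D_i(x)\le r\}$. By the Cauchy–Schwarz inequality and (5.3),
$$\sqrt{|I|}\,\mathcal A(x)\ge\sum_{i\in I}u_i(x)\ge1-\Big(\frac{K\delta(x)}{\min\{\bar\ell,r\}}\Big)^\beta.\tag{5.9}$$
For (b), take $r=r_0$, so that $|I|\le m$.

For (a), we may assume $x\notin J$. Take $r=c\operatorname{dist}(x,J)$, with $c$ so small that Lemma 5.3(a) gives $|I|\le m-1$. The left side of (5.9) is then at most
$$\Big(1+\frac1{2m}\Big)\sqrt{1-\frac1m}\le1-\frac1{4m^2}.$$
The claim follows because $\beta\ge\beta_0$. ∎

### 5.4. Proofs of the main results

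Write $r_n=\operatorname{dist}(x_n,L_n)$. For every $s>0$, the queries with $r_n\ge s$ are $s$-separated, so there are at most $Ks^{-d}$ of them.

*Proof of Theorem 3.3.* Corollary 5.5 and Lemma 5.6(a) give
$$r_n\ge c\min\{\bar\ell_n,\operatorname{dist}(x_n,J)\}.\tag{5.10}$$
If $\tau_n$ is bounded, then $\bar\ell_n$ is bounded below, since $\theta>2$. By (5.10), only finitely many queries then lie outside any given neighborhood of $J$.

Since $H_n\le\sqrt d/2$, inequality (3.1) follows from (5.10) unless $\ell_n\le1$ and $r_n\ge c\ell_n$. In that case let $y$ be a point with $\delta(y)=H_n$. The choice of $x_n$ gives
$$S(y)\ge\mathcal A(y)\ge\tfrac12\mathcal A(x_n)\ge\frac{S(x_n)}{2\sqrt C}.$$
Apply (5.4) at $y$ and (5.5) at $x_n$, and take logarithms:
$$\Big(\frac{H_n}{K\ell_n}\Big)^{\theta/2}\le\log(4\sqrt C)+\Big(K\max\Big\{1,\frac{r_n}{\ell_n}\Big\}\Big)^{\theta/2}.$$
Raising both sides to the power $2/\theta\le1$ gives $H_n\le K\max\{\ell_n,r_n\}\le Kr_n$. ∎

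*Proof of Theorem 3.1.* Theorem 3.3 gives $\operatorname{dist}(x_n,J)\to0$. Let $\varepsilon_k$ be the value of $\varepsilon$ in round $k$. For $\varepsilon\in(0,1]$ we bound the number $N(\varepsilon)$ of rounds with $\varepsilon_k\ge\varepsilon$.

At most $K\ell^{-d}$ rounds have $r_k\ge c\ell$. In the remaining rounds $\operatorname{dist}(x_k,J)\le Kr_k$, by (5.10). Among these, the queries with $s\le r_k<2s$ are $s$-separated and lie within $Ks$ of $J$. By Lemma 5.3(b), there are at most $Ks^{m-1-d}=Ks^{-p}$ of them.

By Lemma 5.6(b), $\varepsilon_k\ge\varepsilon$ implies $r_k\ge c\ell\varepsilon^{1/\beta}$. Summing over dyadic $s$, we obtain
$$N(\varepsilon)\le K\ell^{-d}+\begin{cases}K(\ell\varepsilon^{1/\beta})^{-p},&p\ge1,\\K\log(\varepsilon^{-1/\beta}),&p=0.\end{cases}\tag{5.11}$$

Let $\varepsilon_*=\min_{k<n}\varepsilon_k$, which is attained in the best round. If $n$ exceeds a large multiple of $\ell^{-d}$, then $n>N(1/2)$, so $\varepsilon_*<1/2$. The first term of (5.11) is then also at most $n/2$. Either $\varepsilon_*=0$ or $n\le N(\varepsilon_*)$, and in both cases
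$$\varepsilon_*^{1/\beta}\le\frac K{\ell n^{1/p}}\quad(p\ge1),\qquad\varepsilon_*^{1/\beta}\le e^{-cn}\quad(p=0).$$
Since $c\le\beta/\theta\le1$, Corollary 5.5 applied in the best round gives all the remaining claims. ∎

For the lower bounds we need to move the boundary without changing any label. Fix a $\Lambda_0$-regular partition of multiplicity $m$. With $x_\circ$ from Lemma 5.3(e), let $B=B_{c_1/2}(x_\circ)$. Only two classes $i,j$ meet $B$. If $m\ge3$, then $\operatorname{dist}(B,J)\ge c_1/2$.

**Lemma 5.7.** *Let $0<s\le1$. Suppose that a set $L\subset\mathbb T$ has at most $s^{1-d}$ points in $B\cap(\Gamma+B_s)$. Then some partition in $\mathcal P_m$ gives the same labels on $L$ as the fixed one, and differs from it on a set of measure at least $cs$.*

*Proof.* Take a $\Lambda_0$-chart $\Psi$ at $x_\circ$. In $\Psi(B)$ the two classes are the two sides of the hyperplane $\Pi=\{t_i=t_j\}$. Let $\nu$ be a unit normal to $\Pi$, and put
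$$Z=\Psi(L\cap B)\cup\big(E_I\setminus\Psi(B)\big),\qquad\varphi=\tfrac12\operatorname{dist}(\cdot,Z),\qquad\Theta(w)=w+\varphi(w)\nu .$$
The map $\Theta$ is a $2$-bi-Lipschitz bijection fixing $Z$ pointwise. So $\Phi=\Psi^{-1}\Theta\Psi$, extended by the identity outside $B$, is a $2\Lambda_0^2$-bi-Lipschitz bijection of $\mathbb T$ fixing $L$ pointwise. The sets $\Phi^{-1}(\Omega_k)$ form a partition in $\mathcal P_m$ with the same labels on $L$.

For $w\in\Pi$ and $0<h<\frac23\varphi(w)$, the map $\Theta$ carries $w-h\nu$ across $\Pi$. Hence the two partitions differ on a set of measure at least $c\int_\Pi\varphi$.

Take a disc in $\Pi$ of radius $c$ about $\Psi(x_\circ)$, at distance at least $c$ from the complement of $\Psi(B)$. Points of $L\cap B$ outside $\Gamma+B_s$ have images at distance at least $s/\Lambda_0$ from this disc. The balls of radius $\kappa s$ about the images of the other points cover area at most $K\kappa^{d-1}$ in the disc. For a small constant $\kappa$, it follows that $\varphi\ge cs$ on half of the disc. ∎

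*Proof of Theorem 3.4.* The proof has three steps.

1\. *Upper bounds.* Let $\ell=K_0n^{-1/d}$. Theorem 3.1 applies if $K_0$ and $n$ are large. The errors lie within $K\ell$ of $\Gamma$, so by Lemma 5.3(b) they have measure at most $Kn^{-1/d}$. If $m=2$, they lie within distance
$$R_n=K\ell^{d/\theta}\,n^{-\frac{\theta-d}{\theta(d-1)}}\le Kn^{-\frac{\theta-1}{\theta(d-1)}}$$
of $\Gamma$, which gives (3.3). If $\alpha\ge\log n$, then $n^{1/\theta}\le e$, and so $R_n\le Kn^{-1/(d-1)}$.

2\. *Lower bounds.* Run a deterministic learner on the fixed partition. If Lemma 5.7 applies to $L_n$, the learner behaves identically on the second partition. Its error is then at least $cs$ on one of the two. Since $|L_n|\le2n$ for large $n$, we may always take $s=(2n)^{-1/(d-1)}$.

Now let $m\ge3$, and consider a minimum norm strategy. For $k<n$, comparing volumes gives $H_k\ge c|L_k|^{-1/d}\ge cn^{-1/d}$. By (3.1), the queries in $B$ are $s_0$-separated, with $s_0=cn^{-1/d}$. By Lemma 5.3(b), the number of points of $L_n$ in $B\cap(\Gamma+B_{s_0})$ is at most
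$$|L_0|+Ks_0^{1-d}\le Kn^{(d-1)/d}$$
for large $n$. So Lemma 5.7 applies with $s$ equal to a small constant multiple of $n^{-1/d}$.

3\. *Inconsistency.* If $m\ge3$ and $\tau_n$ is bounded, then $L_\infty\cap B$ is finite by Theorem 3.3. Apply Lemma 5.7 to $L_\infty$ with $s$ small enough. ∎

## 6. Alternative acquisition functions

*Proof of Theorem 3.6.* We check that Corollary 5.5 and Lemma 5.6 have counterparts in which $m$ is replaced by $2$ and $J$ by $\Gamma$. Note that $S/\sqrt2\le\widetilde{\mathcal A}\le S$, with equality on the left wherever the two largest scores agree.

Put $\varepsilon=1-\sqrt2\min\widetilde{\mathcal A}$. If $\varepsilon\le1/2$, then $S\ge1/(2\sqrt C)$, so Lemma 5.4 applies. Part (a) gives $\varepsilon\ge0$. Part (b) and (5.4) show, as in Corollary 5.5, that misclassified points lie within $K\ell\varepsilon^{1/\theta}$ of $\Gamma$.

Let $x$ minimize $\widetilde{\mathcal A}$. Then $S(x)\le1-\varepsilon$, so (5.3) gives $\delta(x)\ge c\ell\varepsilon^{1/\beta}$. If $x\in\Omega_i\setminus\Gamma$, then (5.3) also gives $u_i(x)\ge1-t$, where
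$$t=\Big(\frac{K\delta(x)}{\min\{\ell,\operatorname{dist}(x,\Gamma)\}}\Big)^\beta .$$
If $t\le1/8$, then $S(x)\ge M(x)\ge3/4$, which contradicts $\widetilde{\mathcal A}(x)\le1/\sqrt2$. Hence $\delta(x)\ge c\min\{\ell,\operatorname{dist}(x,\Gamma)\}$.

These are the facts used to derive (5.11), which therefore holds with $p=d-1$. The rest of the proof of Theorem 3.1 and step 1 of the proof of Theorem 3.4 now apply unchanged. ∎

We close by showing that the trap is not special to the Euclidean norm. The next result covers least confidence sampling, entropy sampling, and minimization of $\|u\|_q$ for any $q>1$.

**Proposition 6.1.** *Let $G$ be a continuous symmetric function on the probability simplex in $\mathbb R^C$. Suppose that $G(\frac1m,\dots,\frac1m,0,\dots,0)$ is smaller than the minimum of $G$ over vectors with fewer than $m$ nonzero entries. If $\tau_n=0$ for all $n$ and $H_0$ is small enough, depending also on $G$, then queries minimizing $G(u)$ satisfy $\operatorname{dist}(x_n,J)\to0$.*

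*Proof.* Constants here may depend on $G$. Since $\tau=0$, we have $S\equiv1$. At the point $y$ constructed in Lemma 5.4(a), $m$ scores agree, and the others belong to far classes. By (5.3), those others are at most $(KH_0)^{\beta_0}$.

So for small $H_0$, the value $G(u(x_n))$ lies below the stated minimum by a fixed amount in every round. By uniform continuity of $G$, at least $m$ entries of $u(x_n)$ exceed a fixed positive number. Then (5.3) and Lemma 5.3(a) give $r_n\ge c\operatorname{dist}(x_n,J)$. Hence only finitely many queries lie outside any neighborhood of $J$. ∎
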